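\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ON}{\mathcal{O}(N)}

\title{One Plane per Reflection: a Short Proof of SGD Convergence\\ for the CWY Parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Likhosherstov, Davis, Choromanski and Weller on the convergence of stochastic gradient descent (SGD) over products of Householder reflections. During an SGD step each reflection changes only inside one plane, where it is described by the scalar function $2/(1-irt)-1$. Differentiating this function twice replaces both the smoothness estimates and the variance estimates of the original proof. We use the same assumptions and step sizes. The argument also improves the rate from $o(K^{-1/2+\epsilon})$ to $O(K^{-1/2})$, with an explicit constant in which the matrix size does not appear. The result carries over to the truncated parametrization of Stiefel manifolds.
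\end{abstract}

\section{INTRODUCTION}

An $N\times N$ weight matrix can be kept orthogonal during training by writing it as a product of $L$ Householder reflections and updating the reflection vectors freely. \citet{cwy} made this efficient on parallel hardware through the compact WY (CWY) transform. Their main theoretical result, Theorem~4, concerns SGD with step sizes $k^{-1/2}$. It says that the iterates are well defined, and that the smallest expected squared gradient norm among the first $K$ iterates is $o(K^{-1/2+\epsilon})$ for every $\epsilon>0$.

The textbook analysis of SGD does not apply directly. The parametrization is singular whenever a reflection vector vanishes, and the gradient of the objective is assumed Lipschitz only on the orthogonal group, which is not convex. Earlier work offers two ways to deal with such singularities (see Table~\ref{tab:comp}):
\begin{itemize}
\item Estimating the whole Jacobian of the parametrization and its variation \citep{cwy}. This proves the theorem, at the cost of several pages of inequalities.
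\item Appealing to the general theory of scale-invariant losses \citep{arora,li}. Its theorems start from Hessian bounds on the loss, which the present assumptions do not provide.
\end{itemize}

We differentiate the parametrization only in the direction in which SGD moves. This has three consequences.

1. \textbf{The proof reduces to one lemma about a $2\times2$ matrix.} The lemma bounds the velocity and acceleration of the orthogonal matrix during a step. Both the descent inequality and the second-moment bound follow from it.

2. \textbf{The constant does not involve $N$}, whereas that of the original proof grows like $N^{7/2}$.

3. Combined with a known way of summing the descent inequalities, the lemma gives \textbf{the rate $O(K^{-1/2})$}, for the average over iterations as well as for the minimum.

Appendix~\ref{sec:proofs} contains the complete proof, which uses no result from the cited papers.

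\section{RELATED WORK}

We first recall the parametrization, and then describe earlier analyses and what we take from each. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product.

\subsection{Householder and CWY Parametrizations}

Let $\ON$ be the group of orthogonal $N\times N$ matrices. A nonzero $a\in\R^N$ defines the reflection $H(a)=I-2aa^\top/\|a\|^2\in\ON$. Put $\V=(\R^N\setminus\{0\})^L$. For $v=(v^{(1)},\dots,v^{(L)})\in\V$, let
\[
Q(v)=H(v^{(1)})\cdots H(v^{(L)}).
\]
We call $v^{(l)}$ the $l$-th \emph{block} of $v$. \citet{hh} used the map $Q$ to train recurrent networks.

\textbf{CWY} \citep{joffrain,cwy} evaluates the same map as $Q(v)=I-US^{-1}U^\top$. Here $U$ has columns $v^{(l)}/\|v^{(l)}\|$, and $S$ is $\frac12 I$ plus the strictly upper-triangular part of $U^\top U$. The convergence theorem is a statement about $Q$, so this identity plays no part in its proof.

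\textbf{T-CWY} (truncated CWY, \citealp{cwy}) takes $L=M<N$ and keeps the first $M$ columns. It is the map $\gamma(v)=Q(v)J$, where $J=[\,I\ \ 0\,]^\top\in\R^{N\times M}$. Its values lie in the Stiefel manifold $\mathrm{St}(N,M)=\{\Omega\in\R^{N\times M}:\Omega^\top\Omega=I\}$.

\subsection{Convergence Analyses}

\textbf{The original proof} \citep[Appendix F.4]{cwy} is the only earlier proof we know of under the theorem's own assumptions. Its Lemma~2 shows that block norms never decrease. Lemma~3 bounds the change in the derivative of the objective along a step, and Lemma~4 bounds the second moment of the stochastic gradient. We keep this outline and the idea of Lemma~2. Our contribution is the argument that replaces Lemmas~3 and~4, which account for most of the length.

\textbf{Scale invariance.} \citet{arora} had already used the facts that the gradient of a scale-invariant loss is perpendicular to each block and that block norms therefore grow. They control the gradient at the normalized iterate, which is a stronger criterion. However, they require every sample loss to be $C^2$ with uniform Hessian bounds at normalized points. \citet{li} treat SGD with weight decay, for a $C^2$ loss with uniformly bounded sample gradients on the sphere.

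\textbf{Pullback estimates.} \citet[Lemma 4 of the arXiv version]{boumal} prove a descent inequality for any retraction on a compact submanifold. Their constant is not explicit, and they assume a Lipschitz gradient on the convex hull of the manifold. \citet{lezcano} obtains explicit rates from bounds on the first two derivatives of the exponential map, and \citet{shalit} analyze descent along a single planar rotation. We too pass from derivatives of a curve to a descent inequality. The planar formula we use is classical: it is the rational (Cayley) parametrization of the circle.

\textbf{Summation.} Deducing a rate from a descent inequality is standard \citep{ghadimi,bottou}. For bounded smooth objectives, \citet[Theorem 3.5]{wang} showed that steps proportional to $k^{-1/2}$ need not cost a logarithmic factor. The weighted telescoping sum that we use for this purpose is familiar from online learning \citep{zinkevich}.

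\begin{table}[t]
\caption{Bounds on the smallest expected squared gradient norm for step sizes proportional to $k^{-1/2}$. Constants are those multiplying the noise term, in $O(\cdot)$ notation, with $M_1,M_2$ from Theorem~\ref{th:main} held fixed. $A$ is a lower bound on the initial block norms. The second row reports what the original proof yields.}
\label{tab:comp}
\begin{center}
\small
\begin{tabular}{llll}
\textbf{ANALYSIS} & \textbf{SMOOTHNESS} & \textbf{CONSTANT} & \textbf{RATE}\\
\hline
\citet{arora} & sample Hessian bounds & --- & $K^{-1/2}\log^{3/2}K$\\
\citet{cwy} & $\nabla f$ Lipschitz on $\ON$ & $L^2N^{7/2}A^{-4}$ & $K^{-1/2}\log K$\\
This paper & $\nabla f$ Lipschitz on $\ON$ & $L^2A^{-4}$ & $K^{-1/2}$
\end{tabular}
\end{center}
\end{table}

\section{SGD CONVERGENCE ON $\ON$ AND $\mathrm{St}(N,M)$}

We state the theorem in quantitative form, extend it to T-CWY, and explain which estimates have become unnecessary.

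\subsection{Convergence for CWY}

For $v\in\V$ define
\[
\beta(v)=8\sum_{l=1}^L\|v^{(l)}\|^{-2}.
\]

\begin{theorem}[quantitative form of Theorem 4 of \citealp{cwy}]\label{th:main}
Let $f:\R^{N\times N}\to\R$ be differentiable and let $\widetilde f:\R^{N\times N}\to\R$ be a random differentiable function. Suppose that, for some $M_1,M_2>0$ and all $X,Y\in\ON$,
\begin{equation}\label{eq:hyp}
\|\nabla f(X)-\nabla f(Y)\|\le M_1\|X-Y\|,\qquad
\E\nabla\widetilde f(X)=\nabla f(X),\qquad
\E\|\nabla\widetilde f(X)\|^2\le M_2.
\end{equation}
Starting from a deterministic $v_0\in\V$, run SGD with independent copies $\widetilde f_1,\widetilde f_2,\dots$ of $\widetilde f$:
\[
v_k=v_{k-1}-k^{-1/2}\,\nabla(\widetilde f_k\circ Q)(v_{k-1}).
\]
Then every $v_k$ is well defined and lies in $\V$. With $F=f\circ Q$, for every $K\ge1$,
\begin{equation}\label{eq:rate}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla F(v_k)\|^2\le\frac{\Delta+C}{\sqrt K},
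\end{equation}
where $\Delta=\sup F-\inf F$ and $C=\beta(v_0)^2M_2(M_1+\sqrt{M_2})$. In particular, for every $\epsilon>0$,
\[
\min_{0\le k<K}\ \sum_{l=1}^L\E\|\nabla_{v^{(l)}}F(v_k)\|^2=O(K^{-1/2})=o(K^{-1/2+\epsilon}).
\]
\end{theorem}

The number $\Delta$ is finite because $f$ is continuous and $\ON$ is compact. Drawing a fresh sample at each step is implicit in the original statement and is used in its proof. We need only that the two moment conditions in \eqref{eq:hyp} hold conditionally on the current iterate.

\subsection{Extension: Convergence for T-CWY}

\begin{corollary}\label{cor:stiefel}
Let $L=M<N$. Let $f$ and $\widetilde f$ be differentiable functions on $\R^{N\times M}$, the second one random, that satisfy \eqref{eq:hyp} on $\mathrm{St}(N,M)$. Then Theorem~\ref{th:main} holds with $\gamma$ in place of $Q$.
\end{corollary}

\subsection{Comparison of the Proofs}

Let $g$ be the stochastic gradient at $v$, and let $h(t)=F(v-tg)$. Both proofs need a bound on $h'(t)-h'(0)$. The original proof begins with
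\[
|h'(t)-h'(0)|\le\|g\|\,\|\nabla F(v-tg)-\nabla F(v)\|,
\]
after which it must control derivatives in all $NL$ coordinate directions. This requires estimates for the normalization map $a\mapsto a/\|a\|$ and its Jacobian, for the $N^3$ entries of $\nabla H$ and their variation, for differences of rank-one projections, and for differences of long matrix products. The second moment of $g$ needs a further calculation.

We never take that first step. The function $h$ depends only on the curve $X(t)=Q(v-tg)$, each factor of which moves in a fixed plane. The list above is replaced by two derivatives of a scalar function and the product rule. The second moment needs no new calculation, because $\|g\|^2$ is the rate at which the sample loss initially decreases along the same curve. Since the curve stays in $\ON$ and our bounds hold for all $t$, we also need no smoothness of $f$ off the group, no rescaling of the iterates, and no distinction between short and long steps.

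\section{CONCLUSION}

The convergence of SGD under the CWY and T-CWY parametrizations follows from the motion of one reflection in one plane. This gives a short proof of the theorem of \citet{cwy} under its original assumptions, and it removes the matrix size from the constant.

\begin{thebibliography}{99}
\small

\bibitem[Arora et~al.(2019)]{arora}
S.~Arora, Z.~Li and K.~Lyu. Theoretical analysis of auto rate-tuning by batch normalization. \emph{ICLR}, 2019. arXiv:1812.03981.

\bibitem[Bottou et~al.(2018)]{bottou}
L.~Bottou, F.~E.~Curtis and J.~Nocedal. Optimization methods for large-scale machine learning. \emph{SIAM Review}, 60(2):223--311, 2018.

\bibitem[Boumal et~al.(2019)]{boumal}
N.~Boumal, P.-A.~Absil and C.~Cartis. Global rates of convergence for nonconvex optimization on manifolds. \emph{IMA Journal of Numerical Analysis}, 39(1):1--33, 2019. arXiv:1605.08101.

\bibitem[Ghadimi and Lan(2013)]{ghadimi}
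S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[Joffrain et~al.(2006)]{joffrain}
T.~Joffrain, T.~M.~Low, E.~S.~Quintana-Ort\'{\i}, R.~van de Geijn and F.~G.~Van Zee. Accumulating Householder transformations, revisited. \emph{ACM Transactions on Mathematical Software}, 32(2):169--179, 2006.

\bibitem[Lezcano-Casado(2020)]{lezcano}
M.~Lezcano-Casado. Curvature-dependent global convergence rates for optimization on manifolds of bounded geometry. arXiv:2008.02517, 2020.

\bibitem[Li et~al.(2022)]{li}
Z.~Li, S.~Bhojanapalli, M.~Zaheer, S.~J.~Reddi and S.~Kumar. Robust training of neural networks using scale invariant architectures. \emph{ICML}, 2022. arXiv:2202.00980.

\bibitem[Likhosherstov et~al.(2021)]{cwy}
V.~Likhosherstov, J.~Davis, K.~Choromanski and A.~Weller. CWY parametrization: a solution for parallelized optimization of orthogonal and Stiefel matrices. \emph{AISTATS}, 2021. arXiv:2004.08675.

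\bibitem[Mhammedi et~al.(2017)]{hh}
Z.~Mhammedi, A.~Hellicar, A.~Rahman and J.~Bailey. Efficient orthogonal parametrisation of recurrent neural networks using Householder reflections. \emph{ICML}, 2017.

\bibitem[Shalit and Chechik(2013)]{shalit}
U.~Shalit and G.~Chechik. Efficient coordinate-descent for orthogonal matrices through Givens rotations. arXiv:1312.0624, 2013.

\bibitem[Wang et~al.(2021)]{wang}
X.~Wang, S.~Magn\'usson and M.~Johansson. On the convergence of step decay step-size for stochastic optimization. \emph{NeurIPS}, 2021. arXiv:2102.09393.

\bibitem[Zinkevich(2003)]{zinkevich}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{PROOFS}\label{sec:proofs}

\subsection{Theorem \ref{th:main}}

\textbf{Sketch.} An SGD step moves each block perpendicularly to itself. Lemma~\ref{lem:curve} bounds the velocity and acceleration of $Q$ during any such motion. The velocity bound controls the stochastic gradient, and the two bounds together give a descent inequality, which telescopes.

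\begin{lemma}\label{lem:curve}
Let $v\in\V$, and let $w\in(\R^N)^L$ satisfy $w^{(l)}\perp v^{(l)}$ for all $l$. Then $X(t)=Q(v+tw)$ is a smooth curve in $\ON$, defined for all $t\in\R$, and both $\|X'(t)\|^2$ and $\|X''(t)\|$ are at most $\beta(v)\|w\|^2$.
\end{lemma}

\begin{proof}
Consider one factor $Y(t)=H(a+tb)$, where $a=v^{(l)}$ and $b=w^{(l)}$. Put $r=\|b\|/\|a\|$ and $s_l=\sqrt8\,r$. If $b\ne0$, choose an orthonormal basis beginning with $a/\|a\|$ and $b/\|b\|$. In this basis $a+tb=\|a\|(1,rt,0,\dots,0)^\top\ne0$, so
\[
Y(t)=\begin{bmatrix}-\operatorname{Re}c(t)&-\operatorname{Im}c(t)\\-\operatorname{Im}c(t)&\phantom{-}\operatorname{Re}c(t)\end{bmatrix}\oplus I_{N-2},
\qquad
c(t)=\frac{1-r^2t^2+2irt}{1+r^2t^2}=\frac{2}{1-irt}-1.
\]
Since $|1-irt|\ge1$,
\[
\|Y'\|=\sqrt2\,|c'|=\frac{2\sqrt2\,r}{|1-irt|^2}\le s_l,
\qquad
\|Y''\|=\sqrt2\,|c''|=\frac{4\sqrt2\,r^2}{|1-irt|^3}\le s_l^2.
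\]
If $b=0$, then $Y$ is constant and the same two bounds hold.

By the product rule, $X'$ has one term for each index $l$, and $X''$ has one term for each ordered pair $(l,m)$, including $l=m$. The undifferentiated factors are orthogonal, and the Frobenius norm is submultiplicative and orthogonally invariant. These terms therefore have norms at most $s_l$ and $s_ls_m$ respectively. Hence $\|X'\|^2$ and $\|X''\|$ are at most $(\sum_l s_l)^2$, which is at most $\beta(v)\|w\|^2$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Write $B=\beta(v_0)$. Suppose $v=v_{k-1}\in\V$, and let $g=\nabla(\widetilde f_k\circ Q)(v)$. Rescaling a block does not change $Q$, so $g^{(l)}\perp v^{(l)}$ for every $l$. By Pythagoras, the step does not decrease any block norm. By induction, all iterates lie in $\V$ and satisfy $\beta(v_k)\le B$. Lemma~\ref{lem:curve}, applied to $X(t)=Q(v-tg)$, now gives
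\begin{equation}\label{eq:curve}
\|X'(t)\|\le\sqrt B\,\|g\|,\qquad\|X''(t)\|\le B\|g\|^2\qquad(t\in\R).
\end{equation}

\emph{Moments.} Differentiating $\widetilde f_k(X(t))$ at $t=0$ gives
\[
\|g\|^2=-\langle\nabla\widetilde f_k(X(0)),X'(0)\rangle\le\sqrt B\,\|g\|\,\|\nabla\widetilde f_k(Q(v))\|.
\]
By the chain rule, $g$ is the image of $\nabla\widetilde f_k(Q(v))$ under the linear map $DQ(v)^\top$. Since $\widetilde f_k$ is independent of $v$, these two facts and \eqref{eq:hyp} yield
\begin{equation}\label{eq:moments}
\E[\,\|g\|^2\mid v\,]\le BM_2,\qquad\E[\,g\mid v\,]=\nabla F(v).
\end{equation}
By Jensen's inequality, $\|\nabla F(v)\|^2\le BM_2$, so all expectations below are finite. In the same way, \eqref{eq:hyp} gives $\|\nabla f\|\le\sqrt{M_2}$ on $\ON$.

\emph{Descent.} Let $h(t)=f(X(t))=F(v-tg)$. The curve $X$ lies in $\ON$, so \eqref{eq:hyp} and \eqref{eq:curve} give, for $t\ge0$,
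\begin{align*}
h'(t)-h'(0)&=\langle\nabla f(X(t))-\nabla f(X(0)),X'(t)\rangle+\langle\nabla f(X(0)),X'(t)-X'(0)\rangle\\
&\le(M_1+\sqrt{M_2})\,B\|g\|^2\,t.
\end{align*}
Integrating over $[0,k^{-1/2}]$ and using $h'(0)=-\langle\nabla F(v),g\rangle$, we obtain
\begin{equation}\label{eq:descent}
F(v_k)\le F(v_{k-1})-\frac{\langle\nabla F(v_{k-1}),g\rangle}{\sqrt k}+\frac{(M_1+\sqrt{M_2})B\|g\|^2}{2k}.
\end{equation}

\emph{Summation.} Put $d_k=\E F(v_k)-\inf F\in[0,\Delta]$. Take expectations in \eqref{eq:descent}, apply \eqref{eq:moments}, and multiply by $\sqrt k$:
\begin{align*}
\E\|\nabla F(v_{k-1})\|^2&\le\sqrt k\,(d_{k-1}-d_k)+\frac{C}{2\sqrt k}\\
&\le\sqrt{k-1}\,d_{k-1}-\sqrt k\,d_k+(\Delta+C)\bigl(\sqrt k-\sqrt{k-1}\bigr).
\end{align*}
The second line uses $d_{k-1}\le\Delta$ and $1/(2\sqrt k)\le\sqrt k-\sqrt{k-1}$. Summed over $k=1,\dots,K$, the right-hand side telescopes to $(\Delta+C-d_K)\sqrt K\le(\Delta+C)\sqrt K$. This proves \eqref{eq:rate}. The last assertion of the theorem follows because a minimum is at most an average.
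\end{proof}

\subsection{Corollary \ref{cor:stiefel}}

\begin{proof}
As in \citet{cwy}, we compose the objective with the truncation. The function $X\mapsto f(XJ)$ has gradient $\nabla f(XJ)J^\top$, and likewise for $\widetilde f$. Right multiplication by $J$ maps $\ON$ into $\mathrm{St}(N,M)$ and does not increase the Frobenius norm, while right multiplication by $J^\top$ preserves it. The two composite functions therefore satisfy \eqref{eq:hyp} on $\ON$ with the same $M_1$ and $M_2$. Since $\gamma(v)=Q(v)J$, applying Theorem~\ref{th:main} to them proves the claim.
\end{proof}

\end{document}
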